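# Approximability of Shortest Multi-Path Routing: A Sharp Threshold for Polynomially Bounded Capacities

Claude

*Autonomous unpublished manuscript*

## Abstract

In shortest multi-path routing (SMPR), also known as OSPF routing with equal-cost multi-path splitting, each node of a digraph $D=(V,A)$ divides the traffic for a destination equally among its outgoing arcs on shortest paths. The problem Min-Con-SMPR asks for arc lengths that minimize the maximum congestion. It was known to be approximable within $|A|$ and $\mathcal{NP}$-hard to approximate within any constant.

We show that every instance has lengths whose congestion is at most $|V|\ln|V|$ times that of an optimal multicommodity flow. If the capacities or the demands differ by at most a polynomial factor, such lengths can be found in polynomial time, essentially by repeatedly adding one to the length of a most congested arc. Conversely, for every $\epsilon>0$, approximation within $(1-\epsilon)|V|\ln|V|$ is $\mathcal{NP}$-hard, even with polynomially bounded capacities and demands. This determines the approximation threshold for such instances, including its leading constant. For estimating the optimal value, the same threshold holds with no restriction on the numbers. These results apply to both directed and undirected networks.

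We also show that, for the piecewise linear cost function of Fortz and Thorup, it is $\mathcal{NP}$-hard to achieve any constant factor below the 5000 guaranteed by unit lengths.

**Keywords:** Shortest Path Routing, Equal-Cost Multi-Path, Traffic Engineering, Computational Complexity, Approximation

**Mathematical Subject Classification:** 68Q17, 68W25, 90C27, 90B18

## 1 Introduction

The operator of an OSPF or IS-IS network controls its traffic through one number per link, the routing length. Packets follow shortest paths with respect to these lengths. When a router has several shortest next hops towards a destination, it gives each the same share of the traffic. Choosing the lengths so that no link is overloaded is the basic traffic engineering task in such networks.

We study this task as the *minimum congestion shortest multi-path routing problem* (Min-Con-SMPR). The input is a capacitated digraph $D=(V,A)$ with a set $K$ of commodities, and the goal is to minimize the largest ratio of flow to capacity. There are two natural questions. How much does this form of routing lose against an unrestricted multicommodity flow? And how close to the best lengths can an efficient algorithm get?

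Fortz and Thorup [6] showed that the loss can be linear in $|V|$ and that approximation within a factor below $3/2$ is $\mathcal{NP}$-hard. Chiesa, Kindler, and Schapira [4] ruled out every constant factor. Giroire, Pérennes, and Tahiri [9] obtained such a result for maximizing the flow of a single commodity. Parham et al. [10] raised the lower bound on the loss to $\Omega(|V|\log|V|)$ and gave an $\mathcal O(|V|\log|V|)$-approximation for one source and one destination. Xu, Chiang, and Rexford [12] showed that the loss disappears under a suitable unequal splitting rule. Recent hardness results for routing with additional waypoints are due to Bentert and Schmid [1].

Our starting point is Bley's paper [2] on unsplittable shortest path routing (USPR), where all shortest paths must be unique. Bley proves that USPR loses at most a factor $|A|$ against multicommodity flow, and that it can lose $\Omega(|V|^2)$ even against SMPR. His algorithm is therefore also an $|A|$-approximation for Min-Con-SMPR, and we know of no better guarantee for general commodity sets. His comparison leaves open whether equal splitting *always* avoids a quadratic loss. The difficulty is that one metric serves all destinations, so creating a tie for one commodity may destroy ties that others need.

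Section 2 introduces the notation. In Section 3, we compare SMPR with multicommodity flow routing. The ratio of their optimal congestions is at most a parameter $\beta(D)\le|V|\ln|V|$. This bound holds with equality on a family with $\beta(D)=(1-o(1))|V|\ln|V|$.

Section 4 contains the hardness results. We prove a lower bound of $(1-\epsilon)|V|\ln|V|$ for polynomially bounded data. We also prove a linear lower bound for two commodities in digraphs with binary-encoded data, and the optimal bound $5000-\epsilon$ for the cost function of [6]. As in [2], auxiliary commodities constrain the metric through the fact that subpaths of shortest paths are shortest.

In Section 5, we prove the upper bound for arbitrary commodity sets. The algorithm repeatedly lengthens a most congested arc. Steps of this kind are familiar from weight setting heuristics [3] and from fractional flow algorithms [8]. Our contribution is the analysis, which shows that broken ties can be paid for by a harmonic potential reminiscent of Rosenthal's [11]. Section 6 applies the same analysis to networks with few branching stages and to routers with a limited number of next hops. Table 1 lists the main bounds.

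| | Earlier | This paper |
|---|---|---|
| Worst loss against multicommodity flow | $\Omega(n\log n)$ [10], at most $m$ [2] | $(1-o(1))\,n\ln n$, at most $n\ln n$ |
| Approximation, arbitrary commodities | $m$ [2] | $n\ln n$, if capacities or demands have polynomial range |
| Hardness | every constant [4, 9] | $(1-\epsilon)\,n\ln n$ |
| Hardness, Fortz–Thorup cost | a small constant [6] | $5000-\epsilon$ (optimal) |

*Table 1: Approximability of SMPR problems, with $n=|V|$ and $m=|A|$.*

## 2 Shortest multi-path routing problems

Let $D=(V,A)$ be a simple digraph with positive integer capacities $c_a$. Each commodity $(s,t)\in K$ has a positive integer demand $d_{(s,t)}$. We assume that $s\ne t$ and that $D$ contains an $(s,t)$-path. Paths are simple. We sometimes use rational data, which can be scaled to integers. The *spread* of an instance is

$$\sigma:=\min\{c_{\max}/c_{\min},\ d_{\max}/d_{\min}\}.$$

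We write $H(j):=1+\frac12+\dots+\frac1j$, and $\deg_F(v)$ for the number of arcs of $F\subseteq A$ that leave $v$.

**Definition 2.1** *An $(s,t)$-bundle is a nonempty acyclic arc set $F$ that is a union of $(s,t)$-paths. The walk in $F$ starts at $s$ and repeatedly follows a uniformly random outgoing arc of $F$ until it reaches $t$. We denote by $x_a(F)$ the probability that it uses arc $a$.*

A *metric* $\lambda$ assigns a positive integer length to each arc. The union $F_\lambda(s,t)$ of all shortest $(s,t)$-paths is a bundle. For a node $v$ of this bundle, its outgoing bundle arcs are exactly the first arcs of the shortest $(v,t)$-paths. Equal splitting therefore produces the arc flows

$$f_a(\lambda):=\sum_{(s,t)\in K}d_{(s,t)}\,x_a(F_\lambda(s,t)).$$

> **Problem:** Min-Con-SMPR
>
> **Instance:** A digraph $D$ with capacities $c$, and commodities $K$ with demands $d$.
>
> **Solution:** A metric $\lambda$.
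>
> **Objective:** Minimize the congestion $L(\lambda):=\max_{a\in A}f_a(\lambda)/c_a$.

Let $L^{SMPR}$ be the optimal value, and let $L^{MCF}\le L^{SMPR}$ be the minimum congestion of a fractional multicommodity flow. Each unit of such a flow travels at least the distance between its terminals. Hence every metric satisfies

$$\sum_{(s,t)\in K}d_{(s,t)}\operatorname{dist}_\lambda(s,t)\ \le\ L^{MCF}\sum_{a\in A}c_a\lambda_a. \tag{1}$$

The problem Min-Cost-SMPR has the same instances and solutions, but minimizes the cost $\sum_a c_a\,g(f_a(\lambda)/c_a)$ of Fortz and Thorup [6]. Here $g$ is continuous and piecewise linear with $g(0)=0$, slopes $1,3,10,70,500,5000$, and breakpoints $\frac13,\frac23,\frac9{10},1,\frac{11}{10}$. We use only that

$$g(x)=x\ \text{ for }x\le\tfrac13,\qquad \max\{x,\,5000(x-2)\}\le g(x)\le5000x\ \text{ for }x\ge0. \tag{2}$$

In the *undirected* versions, an edge is a pair of opposite arcs with one common length and one capacity. Its flow is the sum of the two arc flows. In a *bidirected* instance, every arc has an opposite arc of equal capacity, but their lengths and flows are separate.

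## 3 Relation to multicommodity flow routing

The loss caused by equal splitting is controlled by how much a bundle can branch. For a bundle $F$, let

$$\varphi_H(F):=\sum_{v\in V}\ \sum_{i=2}^{\deg_F(v)}\frac1i,\qquad\text{and let}\qquad\beta(D):=1+\max_F\varphi_H(F),$$

where the maximum ranges over all bundles in $D$.

**Proposition 3.1** *We have $\beta(D)\le|V|\ln|V|-|V|+2$ and $\beta(D)\le1+|V|\ln(1+|A|/|V|)$.*

**Proof.** Let $n=|V|$. A node of out-degree $j\ge1$ contributes $H(j)-1\le\ln j$ to $\varphi_H(F)$. In a topological order of $(V,F)$, the out-degrees are at most $n-1,n-2,\dots,0$. Thus $\varphi_H(F)\le\ln((n-1)!)\le n\ln n-n+1$. The second bound follows from $\varphi_H(F)\le\sum_v\ln(1+\deg_F(v))$ by concavity. $\square$

**Theorem 3.2** *Every directed or undirected instance satisfies $L^{SMPR}\le\beta(D)\,L^{MCF}$.*

The proof is algorithmic and is given in Section 5. The next example shows that the bound can be attained. It follows the lower bound constructions of [6, 10], with the capacities adjusted to give equality.

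**Proposition 3.3** *There is a family of single-commodity instances with $L^{SMPR}=\beta(D)\,L^{MCF}$ and $\beta(D)=(1-o(1))|V|\ln|V|$.*

**Proof.** Take nodes $u_1,\dots,u_p$, $v_1,\dots,v_q$, and $t$, with all arcs $(u_j,u_{j+1})$, $(u_j,v_i)$, and $(v_i,t)$. The whole arc set is a bundle, so

$$\beta:=\beta(D)=(p-1)(H(q+1)-1)+H(q).$$

Give $(u_j,v_i)$ capacity $1/(i+1)$ if $j<p$, and $1/i$ if $j=p$. These arcs form a cut of capacity $\beta$. All other arcs have capacity $\beta$. For one commodity $(u_1,t)$ of demand $\beta$, we get $L^{MCF}=1$.

Given a metric, consider the first node $u_j$ that sends flow to some of the nodes $v_i$, say to $r$ of them. It receives the entire demand, and one of these $r$ nodes has index $i\ge r$. The arc to that node carries at least $\beta/(r+1)$ if $j<p$, and $\beta/r$ if $j=p$. Its congestion is thus at least $\beta$. Theorem 3.2 gives equality. Finally, choose $q=\lceil p/\ln p\rceil$ and let $p\to\infty$. $\square$

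## 4 Inapproximability results

### 4.1 The minimum congestion problem

We add bypasses to the network of Proposition 3.3. If a given formula is satisfiable, they allow the whole cut to be used. Otherwise, auxiliary commodities prevent any shortest path from taking them. The encoding of the formula is the classical one for paths with forbidden pairs [7].

Consider a 3-Sat formula with $k$ clauses of three literals each. By repeating clauses, we may assume that $k$ exceeds any given constant.

A *filter* with ends $x,y$ and hub $o$ has $3k$ new *literal nodes*, one for each occurrence of a literal. The three nodes of clause $j$ form layer $j$. *Layer edges* join $x$ to all of layer $1$, all of layer $j$ to all of layer $j+1$, and all of layer $k$ to $y$. *Hub edges* join $o$ to every literal node.

For positive integers $p,q,W$, we build an undirected instance $I(p,q,W)$. Its nodes are $s,z,h$, $u_0,\dots,u_p$, $v_1,\dots,v_q$, $t_1,\dots,t_q$, and the literal nodes of $q+1$ filters. Its edges are given by

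- filter $0$, with ends $s,z$ and hub $u_0$;
- filter $i$, with ends $v_i,t_i$ and hub $h$, for $i=1,\dots,q$;
- the *spine edges* $u_{j-1}u_j$ and the *star edges* $zu_j$, for $j=1,\dots,p$;
- the *bottleneck edges* $u_jv_i$, for $j=1,\dots,p$ and $i=1,\dots,q$.

The number of nodes is $N:=p+2q+4+3k(q+1)$. Spine and hub edges are *heavy*, and all other edges are *light*. The heavy edges form a forest. Set

$$\gamma_i:=\left\lfloor\frac{q+1}{i+1}\right\rfloor,\qquad M:=p\sum_{i=1}^q\gamma_i.$$

The bottleneck edge $u_jv_i$ has capacity $\gamma_i$. The other light edges have capacity $M$, and the heavy edges have capacity $N^2W$.

There are two kinds of commodities. The *main commodities* $(s,t_i)$ have demands $p\gamma_i$, which sum to $M$. The *guards* have demand $W$ each. They are the pair $(u_0,u_p)$ and all ordered pairs of nodes in a common filter that represent complementary literals.

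Each guard has a unique path of heavy edges, its *trunk*. A metric is *tame* if, for every guard, the trunk is the only shortest path.

**Lemma 4.1** *If the formula is satisfiable, the undirected instance $I(p,q,W)$ has a metric of congestion at most $1$.*

**Proof.** Fix a satisfying assignment and choose one true literal in every clause. In each filter, the chosen nodes define a *chosen path* between the two ends. With $R:=2k+2p+3$, let

$$\lambda_e:=\begin{cases}1,&\text{if $e$ is on a chosen path, or $e=u_{j-1}u_j$ with $j\ge2$,}\\ p,&\text{if $e$ is a star or bottleneck edge,}\\ R,&\text{if $e$ is incident to $u_0$ or $h$,}\\ 3R,&\text{otherwise.}\end{cases}$$

We first show that $\lambda$ is tame. The trunk of a guard in a filter has length $2R$. At least one of its terminals is not chosen, because the two literals are complementary. A path of length at most $2R$ between the terminals must use the hub edge at that terminal. It must then use a second edge at the hub, which exhausts its length. So it is the trunk.

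The spine has length $R+p-1$. Any other $(u_0,u_p)$-path starts with an edge of length $R$ and contains a star or bottleneck edge, so it is longer. Hence all guards use their trunks. There are fewer than $N^2$ guards, so they fit on the heavy edges.

Now consider a main commodity $(s,t_i)$. A path of length less than $R$ must follow the chosen path of filter $0$, continue from $z$ to $v_i$, and follow the chosen path of filter $i$. The middle part has length at least $2p$, with equality exactly for the $p$ paths $(z,u_j,v_i)$. The total length is then $R-1$. Thus the commodity splits only at $z$, into $p$ equal parts, and puts $\gamma_i$ on each edge $u_jv_i$. The main commodities use no heavy edge and put at most $M$ on any other light edge. $\square$

In the next two lemmas, we regard $I(p,q,W)$ as bidirected and allow different lengths on opposite arcs.

**Lemma 4.2** *If $\lambda$ is not tame, the flows on the light arcs sum to at least $W/N$.*

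**Proof.** Take a guard whose bundle differs from its trunk. Consider the first node of the trunk with an outgoing bundle arc that is not on the trunk. The walk reaches this node with certainty and takes that arc with probability at least $1/N$. In that event it traces a path different from the trunk. Since the heavy edges form a forest, this path contains a light arc. $\square$

**Lemma 4.3** *Suppose that the formula is unsatisfiable and $\lambda$ is tame. Let $F:=F_\lambda(u_0,h)$.*

*(i) The main commodities together put flow $M\,x_a(F)$ on each arc $a\in F$.*

*(ii) Every arc of $F$ that leaves a node $u_j$ is either $(u_j,u_{j+1})$ or a bottleneck arc.*

**Proof.** No shortest path can pass from one end of a filter to the other using only literal nodes of that filter in between. Such a passage would meet every layer. As the formula is unsatisfiable, it would contain two complementary literals. The subpath between them would be a shortest path for a guard that avoids the hub, contradicting tameness.

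Consider a shortest $(s,t_i)$-path. The first node after $s$ that is not a literal node of filter $0$ is $z$ or $u_0$. By the previous paragraph, it is $u_0$. Likewise, the last node before $t_i$ that is not a literal node of filter $i$ is $h$.

The shortest $(s,t_i)$-paths are therefore exactly the concatenations of shortest $(s,u_0)$-, $(u_0,h)$-, and $(h,t_i)$-paths. Distances from $s$ increase strictly along them, so the three corresponding bundles meet only in $u_0$ and $h$. Hence the walk in $F_\lambda(s,t_i)$ always reaches $u_0$, and from there to $h$ it is distributed as the walk in $F$. Summing over $i$ proves (i).

The bottleneck edges form a cut that separates the spine from $h$. On a shortest $(u_0,h)$-path, the last node on the spine's side of this cut is some $u_j$, and it is followed by a bottleneck arc. The part from $u_0$ to $u_j$ must follow the spine, since otherwise substitution would give a second shortest $(u_0,u_p)$-path. This proves (ii). $\square$

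**Theorem 4.4** *Fix $0<\epsilon<\alpha\le1$. It is $\mathcal{NP}$-hard to distinguish instances with $L^{SMPR}\le1$ from instances with*

$$L^{SMPR}>(\alpha-\epsilon)\,|V|\ln|V|,$$

*even if $|A|\le|V|^{1+\alpha}$ and all capacities and demands are integers of value at most $|V|^{11}$. This holds for bidirected and for undirected instances. In particular, Min-Con-SMPR is $\mathcal{NP}$-hard to approximate within $(1-\epsilon)|V|\ln|V|$.*

**Proof.** Use $I(p,q,W)$ with $W:=N^3M^2$. Since $M\le N^3$, all numbers are at most $N^{11}$. If the formula is satisfiable, Lemma 4.1 gives congestion at most $1$ in both versions.

Suppose that it is unsatisfiable. We claim that every metric of the bidirected instance satisfies

$$L(\lambda)\ \ge\ \frac{M}{q+1}\ \ge\ p\,(H(q+1)-2)\ \ge\ p\,(\ln q-2). \tag{3}$$

The bound then also holds in the undirected version, where metrics are symmetric and opposite flows are added. The last two inequalities follow from the definition of $\gamma_i$ and from $H(q+1)\ge\ln q$.

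If $\lambda$ is not tame, Lemma 4.2 gives a light arc with flow at least $W/N^3=M^2$. Its capacity is at most $M$, so (3) holds.

If $\lambda$ is tame, let $j$ be the smallest index such that $F=F_\lambda(u_0,h)$ contains a bottleneck arc leaving $u_j$. Let $r$ be the number of such arcs at $u_j$. By Lemma 4.3, all $M$ units of main flow reach $u_j$, and $\deg_F(u_j)\le r+1$. Each of the $r$ arcs thus carries at least $M/(r+1)$. One of them ends in a node $v_i$ with $i\ge r$ and has capacity at most $(q+1)/(r+1)$. This proves (3).

Choose fixed integers $1\le a\le b-2$ with $\alpha-\epsilon<a/b<\alpha$, and set $q:=k^a$ and $p:=k^b$. The construction is polynomial. As $k\to\infty$, we have $N=(1+o(1))p$ and $|A|=\mathcal O(pq)=o(N^{1+\alpha})$. The bound in (3) is $(a/b-o(1))N\ln N$. $\square$

Taking $q=1$ and $p=k^2$ instead, the first inequality in (3) gives hardness within $(\frac12-\epsilon)|V|$ for networks with $\mathcal O(|V|)$ arcs.

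### 4.2 Two commodities

For unsplittable shortest path routing, the minimum congestion is approximable within $|K|$ [2]. With equal splitting, two commodities already force a linear factor. The following reduction uses exponentially large numbers of polynomial encoding length.

**Theorem 4.5** *For every fixed $0<\epsilon<\frac12$, directed Min-Con-SMPR with two commodities and binary-encoded data is $\mathcal{NP}$-hard to approximate within $(\frac12-\epsilon)|V|$.*

**Proof.** Given a digraph $D_0$ with $k$ nodes and distinct terminals $s,z,s',y$, it is $\mathcal{NP}$-complete to decide whether there are node-disjoint $(s,z)$- and $(s',y)$-paths [5]. We may assume that $k$ is large and that each of the two paths exists on its own.

Let $p:=k^2$. Add nodes $u_1,\dots,u_p,t$, the directed path $(y,u_1,\dots,u_p)$, and all arcs $(z,u_j)$ and $(u_j,t)$. There are now $N=p+k+1$ nodes. Commodity $(s,t)$ has demand $p$, and commodity $(s',u_p)$ has demand $W:=pN^N$. The arcs $(z,u_j)$ and $(u_j,t)$ have capacity $1$, and all others have capacity $W+p$.

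If disjoint paths exist, give length $1$ to their arcs and to the new arcs, and length $N$ to all others. Commodity $(s,t)$ then splits at $z$ into $p$ unit parts. The other commodity passes through $y$ and uses no arc of capacity $1$. The congestion is $1$.

Now suppose that there are no disjoint paths, and let $\lambda$ satisfy $L(\lambda)<p$. Every shortest path of a commodity receives at least a fraction $N^{-N}$ of its demand. Hence no shortest $(s',u_p)$-path uses an arc $(z,u_j)$. Such a path $Q$ therefore consists of an $(s',y)$-path in $D_0$ followed by $u_1,\dots,u_p$.

If a shortest $(s,t)$-path $P$ used an arc $(z,u_j)$, it would meet $Q$ at a node $w$ of $D_0$. Replacing the part of $Q$ from $w$ to $u_j$ by that of $P$ would give a shortest $(s',u_p)$-path through $(z,u_j)$, a contradiction. So all $p$ units of commodity $(s,t)$ enter $u_1$. The first arc $(u_j,t)$ that they use carries at least $p/2=(\frac12-o(1))N$. $\square$

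### 4.3 The minimum cost problem

Unit lengths minimize $\sum_af_a$. By (2), they are a $5000$-approximation for Min-Cost-SMPR, as observed in [6]. That paper also shows that the loss against multicommodity flow can approach $5000$. We show that this constant is also the limit for efficient algorithms measured against the best metric.

**Theorem 4.6** *For every fixed $0<\epsilon<1$, Min-Cost-SMPR is $\mathcal{NP}$-hard to approximate within $5000-\epsilon$, for both bidirected and undirected instances.*

**Proof.** Start with $I(p,1,W)$, where $p:=k$ and $W:=pN^5$. Here $\gamma_1=1$ and $M=p$. Multiply all capacities by $3$. Subdivide each bottleneck edge into $N^9$ edges and each other light edge into $N^7$ edges, keeping its capacity. We continue to write $N$ for the number of nodes before subdivision.

Summing lengths along the subdivided edges, in each direction, turns a metric of the new instance into a metric of the old one with the same routing. Up to scaling, every metric of the old instance arises in this way.

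If the formula is satisfiable, Lemma 4.1 yields congestion at most $1/3$. By (2), the cost equals the sum of all flows, which is at most

$$N^2\cdot W\cdot N+p\,(N\cdot N^7+N^9)=(1+2/N)\,pN^9.$$

Suppose that the formula is unsatisfiable. By Lemma 4.2, a metric that is not tame costs at least $N^7W/N=pN^{11}$. This exceeds $5000\,pN^9$ for large $k$.

For a tame metric, we apply Lemma 4.3. All $p$ units of main flow travel along the spine. Every spine node that uses its bottleneck arc for this flow sends at least half of the arriving amount over it. The first $r:=\lceil\log_2p\rceil$ such arcs, or all of them if there are fewer, thus carry at least $p-1$ in total. Each has capacity $3$, so by (2) the cost is at least

$$5000\,N^9(p-1-6r).$$

The ratio between the two cases tends to $5000$ as $k\to\infty$. $\square$

## 5 Approximation algorithms

Suppose that we add one to the length of an arc $a$. For a commodity that uses $a$, either its distance grows or its bundle shrinks. Growth of distances is limited by (1). To account for shrinking bundles, we use the following notion.

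**Definition 5.1** *A potential of height $b$ for $D$ is a function $\varphi$ from the bundles of $D$ to $[0,b-1]$ such that, for all $s,t$ and all $(s,t)$-bundles $F'\subseteq F$,*

$$\Pr[\text{the walk in }F\text{ uses an arc outside }F']\ \le\ \varphi(F)-\varphi(F'). \tag{4}$$

**Lemma 5.2** *The function $\varphi_H$ is a potential of height $\beta(D)$.*

**Proof.** If the walk in $F$ leaves $F'$, consider its first arc outside $F'$. The tail $v$ of this arc is a node of $F'$ other than $t$, so $\deg_{F'}(v)\ge1$. The walk visits $v$ at most once. The probability that it leaves $F'$ for the first time at a given such node $v$ is therefore at most

$$\frac{\deg_F(v)-\deg_{F'}(v)}{\deg_F(v)}\ \le\sum_{i=\deg_{F'}(v)+1}^{\deg_F(v)}\frac1i.$$

The right-hand side is the contribution of $v$ to $\varphi_H(F)-\varphi_H(F')$. All other nodes make nonnegative contributions. Summing over $v$ gives (4). $\square$

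The potential is needed only for the analysis. The algorithm does not evaluate it.

> **Algorithm 5.1** RaiseBottleneck$(\epsilon)$
>
> 1. Set $\lambda^0_a:=1$ for all $a\in A$. Let $C:=\sum_ac_a$ and $T:=\lceil C/(\epsilon\,c_{\min})\rceil$.
> 2. For $j=0,\dots,T-1$, choose an arc $a_j$ maximizing $f_a(\lambda^j)/c_a$. Obtain $\lambda^{j+1}$ from $\lambda^j$ by adding $1$ to the length of $a_j$.
> 3. Return a metric of least congestion among $\lambda^0,\dots,\lambda^{T-1}$.

**Lemma 5.3** *If $D$ has a potential of height $b$, then RaiseBottleneck$(\epsilon)$ returns a metric of congestion at most $(1+\epsilon)\,b\,L^{MCF}$.*

**Proof.** Let $\varphi$ be the potential, and define

$$\psi_{(s,t)}(\lambda):=b\operatorname{dist}_\lambda(s,t)-\varphi(F_\lambda(s,t)),\qquad\Psi(\lambda):=\sum_{(s,t)\in K}d_{(s,t)}\,\psi_{(s,t)}(\lambda).$$

Distances are at least $1$, and $0\le\varphi\le b-1$. Together with (1), this gives

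$$0\ \le\ \Psi(\lambda)\ \le\ b\,L^{MCF}\sum_ac_a\lambda_a. \tag{5}$$

Let $\lambda'$ arise from $\lambda$ by adding $1$ to the length of an arc $a$. Fix a commodity $(s,t)$, with bundles $F$ under $\lambda$ and $F'$ under $\lambda'$. We claim that

$$\psi_{(s,t)}(\lambda')-\psi_{(s,t)}(\lambda)\ \ge\ x_a(F). \tag{6}$$

Suppose first that the distance from $s$ to $t$ changes. By integrality, it grows by $1$. The left-hand side is then at least $b-(b-1)=1\ge x_a(F)$.

Suppose next that the distance stays the same. The new shortest paths are then exactly the old ones that avoid $a$, so $F'\subseteq F\setminus\{a\}$. A walk in $F$ that uses $a$ leaves $F'$. Hence (4) gives $x_a(F)\le\varphi(F)-\varphi(F')$, which is (6).

Multiplying (6) by the demands and summing, we obtain

$$\Psi(\lambda')-\Psi(\lambda)\ \ge\ f_a(\lambda). \tag{7}$$

Let $L$ be the congestion of the returned metric, and let $S:=\sum_{j<T}c_{a_j}$. By the choice of $T$, we have $C\le\epsilon S$. By the choice of $a_j$, we have $f_{a_j}(\lambda^j)\ge Lc_{a_j}$ for all $j<T$. Moreover, $\sum_ac_a\lambda^T_a=C+S$. Now (7) and (5) yield

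$$LS\ \le\ \sum_{j<T}f_{a_j}(\lambda^j)\ \le\ \Psi(\lambda^T)-\Psi(\lambda^0)\ \le\ b\,L^{MCF}(C+S)\ \le\ (1+\epsilon)\,b\,L^{MCF}S.$$

Dividing by $S$ completes the proof. $\square$

In the undirected version, the algorithm lengthens a most congested edge. The proof is unchanged if $x_a(F)$ is read as the probability of using edge $a$ in either direction. All results of this section therefore hold for both versions.

**Theorem 5.4** *If $D$ has a potential of height $b$, then $L^{SMPR}\le b\,L^{MCF}$. For rational $0<\epsilon\le1$, a metric of congestion at most $(1+\epsilon)\,b\,L^{MCF}$ can be computed in time polynomial in the input size, the spread $\sigma$, and $1/\epsilon$.*

**Proof.** There are finitely many bundles, so $L(\lambda)$ takes finitely many values. The first claim follows from Lemma 5.3 with $\epsilon\to0$.

Each iteration requires shortest path computations and one pass through each bundle in topological order. For each commodity, the denominators of the flow values divide the product of the nonzero out-degrees in its bundle. An iteration therefore takes polynomial time. Since $T\le1+|A|c_{\max}/(\epsilon c_{\min})$, this settles the case $\sigma=c_{\max}/c_{\min}$.

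If $\sigma=d_{\max}/d_{\min}$, we first reduce the range of the capacities. Compute $L^{MCF}$ by linear programming. Let $\delta:=\epsilon/3$, and let $d(K)$ be the total demand. Delete all arcs with $L^{MCF}c_a<\delta d_{\min}/|A|$. Give each remaining arc the capacity

$$c'_a:=\min\{L^{MCF}c_a,\ d(K)\}.$$

In a path decomposition of an optimal multicommodity flow, the paths through deleted arcs carry at most $\delta d_{\min}$ in total. Discard them and rescale each commodity. This shows that the reduced instance has a multicommodity flow of congestion at most $1/(1-\delta)$.

The reduced capacities differ by a factor of at most $|A||K|\sigma/\delta$, and the potential remains valid on a subgraph. So RaiseBottleneck$(\delta)$ runs within the claimed time and produces flows

$$f_a\ \le\ \frac{1+\delta}{1-\delta}\,b\,c'_a\ \le\ (1+\epsilon)\,b\,L^{MCF}c_a.$$

Finally, give each deleted arc a length exceeding the sum of the lengths of the retained arcs. This leaves the bundles of all commodities unchanged. $\square$

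Lemma 5.2 and Theorem 5.4 prove Theorem 3.2. They also give the counterpart of Theorem 4.4.

**Corollary 5.5** *On instances with polynomially bounded spread, Min-Con-SMPR is approximable within $|V|\ln|V|$ in polynomial time. On arbitrary instances, its optimal value can be estimated within this factor in polynomial time. Unless $\mathcal P=\mathcal{NP}$, neither statement holds with the factor $(1-\epsilon)|V|\ln|V|$ for any fixed $\epsilon>0$.*

**Proof.** Let $n=|V|\ge2$. By Proposition 3.1, $(1+\frac1{2n})\beta(D)\le n\ln n$ for $n\ge3$. The same holds for $n=2$, where $\beta(D)=1$. The first statement thus follows from Theorem 5.4 with accuracy $1/(2n)$. For the second, compute $L^{MCF}$ and use $L^{MCF}\le L^{SMPR}\le\beta(D)L^{MCF}$. The last statement is Theorem 4.4 with $\alpha=1$. $\square$

The bounds also match at intermediate densities. For fixed $0<\alpha\le1$ and $|A|\le|V|^{1+\alpha}$, Proposition 3.1 gives $\beta(D)\le(\alpha+o(1))|V|\ln|V|$. By Theorem 4.4, the leading constant $\alpha$ cannot be improved unless $\mathcal P=\mathcal{NP}$.

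## 6 Special cases

### 6.1 Digraphs with few branching stages

The lower bounds above use a long path with many exits. If every path passes only a constant number of branching nodes, the same algorithm has a polylogarithmic guarantee. This covers directed multistage networks of constant depth, even with unequal capacities and missing links.

**Theorem 6.1** *Suppose that $D$ has maximum out-degree $\Delta$ and that each path contains at most $\ell$ nodes of out-degree greater than one. Then Theorem 5.4 applies with $b=H(\Delta)^\ell$. For all $\Delta\ge2$ and $\ell\ge1$, some such instance has $L^{SMPR}=H(\Delta)^\ell L^{MCF}$.*

**Proof.** For an $(s,t)$-bundle $F$, set $\rho_F(t):=1$. For the other nodes of $F$, define recursively

$$\rho_F(v):=\max\sum_{i=1}^{\deg_F(v)}\frac{\rho_F(w_i)}{i},$$

where the maximum ranges over all orderings $w_1,w_2,\dots$ of the out-neighbors of $v$ in $F$. Then $1\le\rho_F(v)\le H(\deg_F(v))\max_i\rho_F(w_i)$. Hence $\varphi(F):=\rho_F(s)-1$ lies in $[0,H(\Delta)^\ell-1]$.

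Let $F'\subseteq F$ be another $(s,t)$-bundle. For a node $v$ of $F'$, let $\pi(v)$ be the probability that the walk in $F$, started at $v$, leaves $F'$. We show $\rho_F(v)\ge\rho_{F'}(v)+\pi(v)$ in reverse topological order. This is clear for $v=t$.

For $v\ne t$, let $e:=\deg_F(v)$ and $e':=\deg_{F'}(v)$. List the out-neighbors in $F'$ first, in an order attaining $\rho_{F'}(v)$, and then the others. By induction,

$$\begin{aligned}\rho_F(v)&\ge\sum_{i\le e'}\frac{\rho_{F'}(w_i)+\pi(w_i)}{i}+\sum_{e'<i\le e}\frac1i\\&\ge\rho_{F'}(v)+\frac1e\Big(\sum_{i\le e'}\pi(w_i)+e-e'\Big)=\rho_{F'}(v)+\pi(v).\end{aligned}$$

For $v=s$, this is (4).

For the last claim, take a complete $\Delta$-ary out-tree of depth $\ell$ with root $s$. Join the leaf with address $(i_1,\dots,i_\ell)\in\{1,\dots,\Delta\}^\ell$ to a sink $t$ by an arc of capacity $1/(i_1\cdots i_\ell)$. These capacities sum to $b=H(\Delta)^\ell$. Give the tree arcs capacity $b$, and the commodity $(s,t)$ demand $b$. Then $L^{MCF}=1$.

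Given any metric, descend from $s$, always moving to the child of largest index that receives flow. If this index is $i$, the child receives at least a fraction $1/i$ of its parent's flow. The final arc to $t$ thus has congestion at least $b$. $\square$

### 6.2 A limited number of next hops

Routers often support at most $r$ next hops per destination. To model this, fix any polynomial-time rule that selects, for each bundle $F$ and node $v$, exactly $\min\{r,\deg_F(v)\}$ outgoing arcs of $F$. The walk now chooses uniformly among the selected arcs.

**Theorem 6.2** *For every such rule, the conclusions of Theorem 5.4 hold for the resulting routing with*

$$b=1+\max_F\ \sum_{v\in V}\ \sum_{i=2}^{\deg_F(v)}\frac1{\min\{i,r\}}\ \le\ 1+|V|\ln r+\frac{|A|}{r}.$$

**Proof.** In the proof of Lemma 5.2, the probability of first leaving $F'$ at $v$ is now at most

$$\frac{\deg_F(v)-\deg_{F'}(v)}{\min\{\deg_F(v),r\}}\ \le\sum_{i=\deg_{F'}(v)+1}^{\deg_F(v)}\frac1{\min\{i,r\}}.$$

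So the double sum in the statement satisfies (4) for the new walk. The proofs of Lemma 5.3 and Theorem 5.4 then apply as before. $\square$

The case $r=1$ leads back to unsplittable shortest path routing. Number the arcs by $\operatorname{idx}:A\to\{1,\dots,|A|\}$. At each node $v$, select the first arc of the $(v,t)$-path in $F$ that minimizes $\sum_a2^{\operatorname{idx}(a)}$. The resulting paths are the unique shortest paths for the perturbed metric $2^{|A|+1}\lambda_a+2^{\operatorname{idx}(a)}$ used in [2].

For $r=1$, the double sum is the cyclomatic number of $F$. Hence $b\le|A|-|V|+2$ if $D$ is weakly connected. On a bidirected ring, a bundle consists of at most two internally disjoint paths, so $b=2$. For polynomially bounded spread, this gives a $(2+\epsilon)$-approximation for minimum congestion USPR on bidirected rings. The algorithm in [2] achieves the factor $3$ without a condition on the spread.

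## 7 Concluding remarks

Equal splitting reduces the worst-case loss of shortest path routing from $\Theta(|V|^2)$ to $(1-o(1))|V|\ln|V|$. For polynomially bounded capacities, repeatedly lengthening a most congested arc achieves this guarantee. Unless $\mathcal P=\mathcal{NP}$, no polynomial-time algorithm has a better leading constant, even when it is compared only with the best metric.

Two questions remain open. First, if both the capacities and the demands range over superpolynomial factors, we prove that a metric of congestion at most $\beta(D)L^{MCF}$ exists, but we do not obtain a polynomial bound on the time needed to find it. Second, our linear hardness bounds need at least two commodities. For a single commodity, they do not narrow the gap between constant-factor hardness and the known upper bounds.
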